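\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm,braket}
\newtheorem{Def}{Definition}
\newtheorem{Task}{Task}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sL}{\mathsf{L}}

\begin{document}
\title{Without the inverse of a Stinespring dilation, estimating how close a channel is to a unitary takes $d^{2-o(1)}$ queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal average gate fidelity (OAGF) measures how close a $d$-dimensional channel is to a unitary channel. Arihara \emph{et al.}\ showed that $O(1)$ queries to a Stinespring dilation unitary and its inverse estimate it to constant accuracy, while $\Omega(\sqrt d)$ queries are needed without the inverse. We raise this lower bound to $\Omega(d^{2-\gamma})$ for every $\gamma>0$, at a constant accuracy that depends on $\gamma$. The bound holds for channels of Kraus rank two and for fully adaptive algorithms. It covers black-box channel access, access to the Stinespring isometry, and forward-only or inverse-only access to a dilation unitary with $O(\log d)$ environment qubits. The exponent $2$ is optimal, and the accuracy must depend on $\gamma$. The proof combines moment matching with an operator-valued potential function for Haar-random isometries that remains valid for almost $d^2$ queries.
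\end{abstract}
\maketitle

\paragraph*{Introduction.}
The cost of learning one number about a noisy process can depend sharply on whether the process can be run backwards together with its environment. Arihara, Yoshida, Isogai, Taranto and Murao~\cite{AYITM} demonstrated this by comparing access models of the following kinds.

\begin{Def}[Access models]
Let $\mathcal E$ be a channel on $\C^d$, with $d=2^n$. A \emph{dilation unitary} is a unitary $U$ on $\C^d\otimes\C^m$ with $\mathcal E(\cdot)=\Tr_E[U(\cdot\otimes\ket0\!\bra0)U^\dagger]$. Its \emph{Stinespring isometry} is $\mathsf V=U(I\otimes\ket0)$. Depending on the model, a query applies (i) either of $U$ and $U^\dagger$, (ii) $U$ only, (iii) $U^\dagger$ only, (iv) $\mathsf V$, or (v) $\mathcal E$. Arbitrary known operations and quantum memory are allowed between queries. An algorithm must succeed for every dilation that may be supplied.
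\end{Def}

They estimate the distance from $\mathcal E$ to the unitary channels with $O(1)$ queries in model (i), and prove that models (ii), (iii) and (v) require $\Omega(\sqrt d)$ queries. To our knowledge this is the best previous lower bound for the task. Its proof uses the path-recording oracle of Ma and Huang~\cite{MH}, whose error $O(t^2/d)$ after $t$ queries stops the argument at $\sqrt d$.

Bounds of order $d^2$ are known for tasks with a large output, such as inverting a unitary~\cite{CYZ} or learning a whole channel~\cite{CZY}. They do not apply to the estimation of a single number. For states, Fanizza, O'Donnell and Wadhwa~\cite{FOW} proved that estimating the entropy or the spectrum takes $d^{2-\gamma}$ copies; see also Ref.~\cite{Wang}. Their method is moment matching, as in classical distribution testing~\cite{WY}. A channel with a large unitary component, however, can be queried sequentially on inputs entangled with earlier outputs, and a bound on copies does not control such algorithms. This leaves a question:
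\begin{center}\itshape
How large is the advantage of inverse access for this task?
\end{center}

\paragraph*{Main Results.}
We determine the exponent of the advantage for the task of Ref.~\cite{AYITM}.

\begin{Task}[OAGF estimation]\label{task}
With probability at least $2/3$, estimate to additive error $\epsilon$ the quantity
\[
F_{\rm OAGF}(\mathcal E)=\max_{W\in\mathbb U(d)}\int d\psi\,\bra\psi W^\dagger\mathcal E(\ket\psi\!\bra\psi)W\ket\psi .
\]
\end{Task}

\begin{Thm}[Lower bound]\label{thm:lower}
For every $\gamma>0$ there is a constant $\epsilon>0$ such that Task~\ref{task} requires $\Omega(d^{2-\gamma})$ queries in each of the models (ii)--(v), even for channels of Kraus rank two. The hard dilations have one environment qubit in model (iv), and $6n$ environment qubits in models (ii) and (iii).
\end{Thm}

Neither the exponent nor the order of the quantifiers can be improved.

\begin{Thm}[Upper bounds with black-box access]\label{thm:upper}
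(a) Task~\ref{task} can be solved with $O(d^2/\epsilon^2)$ channel queries, for any Kraus rank.
(b) For every fixed $\epsilon$ and Kraus rank $r$, there is $\gamma>0$ such that $O(d^{2-\gamma})$ channel queries suffice.
\end{Thm}

Thus, for rank-two channels in models (ii), (iv) and (v), the query exponent is below $2$ at each fixed accuracy and tends to $2$ as $\epsilon\to0$. Combining our bounds with the algorithm of Ref.~\cite{AYITM} gives the separation.

\begin{Cor}[Access model separation]\label{cor}
For every $\gamma>0$, Task~\ref{task} at some constant accuracy separates $O(1)$ queries in model (i) from $\Omega(d^{2-\gamma})$ queries in the other models. For rank two and $\epsilon=1/n$, it separates $\mathrm{poly}(n)$ queries in model (i) from $2^{(2\pm o(1))n}$ queries in models (ii), (iv) and (v).
\end{Cor}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
The hard channels encode a random compression $X$ of a diagonal matrix, and their OAGF is determined by $\Tr\sqrt{1-uX}$ for a constant $u$. We move the diagonal entries along a path that fixes their first $k-1$ moments and changes the OAGF by a constant.

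Along this path, the derivative of the acceptance probability is exactly a multiple of its correlation with the trace of a product. The product contains $k$ factors $V_i^\dagger ZV_i$, where the $V_i$ are independent Haar-random isometries and $Z$ is a fixed traceless reflection.

After purifying the oracles, each factor becomes an operator $Y$. We dominate $Y^2$ by a positive operator whose expectation starts at $d^{-\Omega(\gamma)}$ and cannot increase during $d^{2-\gamma}$ queries. Such operators can be tensored, as in the multiplicative adversary method~\cite{Spalek}. The correlation is therefore at most $d^{1-\Omega(\gamma k)}$, and $k=O(1/\gamma)$ suffices. The Supplemental Material contains the full proofs.
\end{proof}

\paragraph*{Discussion.}
One inverse-assisted experiment of constant size can replace almost $d^2$ forward queries, which is the scale of tomography for a rank-two channel. In particular, simulating a constant-query circuit that uses a dilation and its inverse can cost $d^{2-\gamma}$ channel queries (Sec.~\ref{sec:sep}).

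Two limitations remain. We do not compute $\epsilon(\gamma)$, so we claim nothing new at the explicit accuracy $0.04$ of Ref.~\cite{AYITM}. Also, our bounds in models (ii) and (iii) use a larger environment than the single qubit used there. The analysis needs the output dimension of the queried isometry to be a constant factor larger than its input dimension, and does not cover a dilation unitary with minimal environment.

\clearpage\onecolumngrid
\setcounter{secnumdepth}{3}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{Thm}{0}\renewcommand{\theThm}{S\arabic{Thm}}
\renewcommand{\thesection}{S\Roman{section}}
\section*{Supplemental Material.}

\section{Notation and definitions.}
We write $\|\cdot\|$ for the operator norm. In an operator identity, $O(x)$ denotes an operator of norm $O(x)$. Let $\mathsf E$ and $\mathsf W$ be the normalized Choi states of $\mathcal E$ and of a unitary $W$. The optimal entanglement fidelity $F_{\rm OEF}=\max_W\Tr[\mathsf{EW}]$ satisfies $F_{\rm OAGF}=(dF_{\rm OEF}+1)/(d+1)$. By Lemma~S2 of Ref.~\cite{AYITM}, every Kraus representation $\{K_i\}$ gives
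\begin{equation}\label{eq:var}
F_{\rm OEF}=\frac1{d^2}\max_{\|c\|_2=1}\Big\|\sum_ic_iK_i\Big\|_1^2 .
\end{equation}

A \emph{controlled query} to an isometry $V$ applies $V\oplus I$. After deferring measurements, an algorithm consists of controlled queries and known isometries, followed by one projective measurement.

We use one standard fact about Jucys--Murphy elements. If $s$ tensor factors lie in the irreducible representation of the symmetric group with diagram $\lambda$, and $0$ is a further factor, then the eigenvalues of $\sum_{j=1}^s(0\,j)$ are contents of boxes that can be added to $\lambda$. In particular, this sum is at least $-N$ when $\lambda$ has at most $N$ rows, which is always the case on tensor powers of $\C^N$.

\section{Query upper bounds with black-box channel access.}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Each query prepares a copy of $\mathsf E$. In dimension $d^2$, the least-squares estimator for the uniform measurement has operator-norm error at most $\epsilon$ with probability $2/3$ after $O(d^2/\epsilon^2)$ copies~\cite{GKKT}. The function $\max_W\Tr[\mathsf{EW}]$ is $1$-Lipschitz in this norm.

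(b) The random purification channel~\cite[Lemma~2.11]{TWZ} turns $t$ copies of $\mathsf E$ into $t$ copies of a common random purification with an $r$-dimensional reference. That purification specifies a Kraus representation. Put $A_c=\sum_ic_iK_i$. Since $\|A_c\|\le\|c\|_2$, it suffices to evaluate Eq.~\eqref{eq:var} on a net whose size depends only on $\epsilon$ and $r$.

Projecting the reference onto $\bar c$ succeeds with probability $p=\Tr[A_cA_c^\dagger]/d\ge\|A_c\|_1^2/d^2$ and leaves the output in the state $\varrho=A_cA_c^\dagger/(dp)$. Estimate $p$ by sampling. If the estimate is below $\epsilon/2$, assign the value $0$ to $c$.

Otherwise approximate $\sqrt x$ on $[0,1]$ by a polynomial of degree $k=k(\epsilon)\ge2$. It remains to estimate the numbers $\Tr(A_cA_c^\dagger)^j/d=d^{j-1}p^j\Tr\varrho^j\in[0,1]$, for $2\le j\le k$, to constant relative error. For integer $j\ge2$, $O(d^{2-2/j})$ copies estimate $\Tr\varrho^j$ to any constant relative error~\cite{AISW}. The total is $O(d^{2-2/k})$.
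\end{proof}

\section{Query lower bound.}
\subsection{Hard instance.}
Fix an integer $k\ge2$. Let $\nu$ be the least power of two with $\nu\ge24k$, and put $N=d/\nu$. For each of the $3k$ labels $z\in\{i+,i-,i0:1\le i\le k\}$, take an independent $2N\times N$ standard complex Gaussian matrix $g_z$. Set $S_z=g_z^\dagger g_z$ and $S=\sum_zS_z$. Stacking the blocks $g_zS^{-1/2}$ gives a Haar-random isometry $V:\C^N\to\C^{6kN}$. For distinct weights $\pi_{i\pm}\in(0,\frac12)$ and $\pi_{i0}=0$, define
\[
\Pi=\bigoplus_z\pi_zI_{2N},\qquad S_\pi=\sum_z\pi_zS_z,\qquad X=V^\dagger\Pi V=S^{-1/2}S_\pi S^{-1/2}.
\]

Define smooth functions $v_{i\pm}(\pi)$, with $v_{i0}=0$, by the partial-fraction expansion
\begin{equation}\label{eq:pf}
\prod_{i=1}^k\Big(\frac1{1+\pi_{i+}x}-\frac1{1+\pi_{i-}x}\Big)=-\sum_z\frac{v_z\,x}{1+\pi_zx}.
\end{equation}
Let $\pi(\tau)$, $0\le\tau\le\tau_0$, solve $\dot\pi=v(\pi)$ from any admissible starting point. Choose $\tau_0>0$ so small that the weights $\pi_{i\pm}$ stay distinct and in $(0,\frac12)$. This path does not depend on $d$. Comparing Taylor coefficients in Eq.~\eqref{eq:pf} shows that $\sum_z\pi_z^j$ is constant for $j<k$ and strictly monotone for $j=k$. Write $X_\tau$ for the matrix $X$ at time $\tau$.

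We now define a channel $\mathcal E_\tau$ depending on a constant $u\in(0,1]$. As in Ref.~\cite{AYITM}, Haar-random unitaries hide the structure of the instance. Take independent Haar-random $U_0,U_1\in\mathbb U(6kN)$ and put
\[
A_0=U_0\sqrt{1-u\Pi}\,V,\qquad A_1=U_1\sqrt{u\Pi}\,V .
\]
Split the input space as $\mathcal I\oplus\mathcal I_0\oplus\mathcal I_1$, of dimensions $N,\frac{d-N}2,\frac{d-N}2$. Fix orthogonal output subspaces $\mathcal O_0,\mathcal O_1,\mathcal O$ of dimensions $6kN,6kN,\frac{d-N}2$; they fit because $d\ge24kN$. For $j=0,1$, the Kraus operator $K_j$ maps $\mathcal I$ into $\mathcal O_j$ by $A_j$, maps $\mathcal I_j$ onto $\mathcal O$ by a fixed isometry, and annihilates $\mathcal I_{1-j}$. The Stinespring isometry is $\mathsf V=K_0\otimes\ket0+K_1\otimes\ket1$. Given $V$, its distribution depends only on $X$.

\begin{Prop}\label{prop:gap}
There is $u\in(0,1]$ such that, as $d\to\infty$, the OAGFs of $\mathcal E_0$ and $\mathcal E_{\tau_0}$ converge in probability to different constants.
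\end{Prop}
\begin{proof}
The nonzero singular values of $c_0K_0+c_1K_1$ are those of $[\,|c_0|^2(1-uX)+|c_1|^2uX\,]^{1/2}$, together with $\frac{d-N}2$ ones. Since $uX\le\frac12$, Eq.~\eqref{eq:var} gives
\[
F_{\rm OEF}=d^{-2}\big(\Tr\sqrt{1-uX}+\tfrac{d-N}2\big)^2 .
\]
By asymptotic freeness~\cite{HP}, the empirical spectral distribution of $X_\tau$ converges in probability to a measure $\mu_\tau$ on $[0,\frac12]$. Its $j$th free cumulant is $(6k)^{1-j}$ times that of the spectral distribution of $\Pi$~\cite{NS}. The spectral distribution of $\Pi$ changes along the path, so $\mu_0\ne\mu_{\tau_0}$. Every Taylor coefficient of $\sqrt{1-x}$ is nonzero. Hence the analytic function $u\mapsto\int\sqrt{1-ux}\,d(\mu_0-\mu_{\tau_0})$ is not identically zero on $(0,1]$.
\end{proof}

\begin{Lem}[Derivative along the path]\label{lem:score}
Let $h=\Tr\prod_{i=1}^k(S_{i+}-S_{i-})S_{i0}^{-1}$. For every bounded measurable $f$,
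\[
\E f(X_{\tau_0})-\E f(X_0)=2^{1-k}N\int_0^{\tau_0}\E[f(X_\tau)h]\,d\tau .
\]
\end{Lem}
\begin{proof}
For positive semidefinite $J_0,J_1$, put $\varphi=\exp(-\Tr J_0S-\Tr J_1S_\pi)$ and $J=(1+J_0)^{-1}J_1$. Then $\E\varphi=\prod_z\det(1+J_0+\pi_zJ_1)^{-2N}$, so
\[
\frac d{d\tau}\log\E\varphi=-2N\sum_zv_z\Tr\frac J{1+\pi_zJ}.
\]
Under the probability measure tilted by $\varphi$, the $S_z$ are independent Wishart matrices with covariances $\Sigma_z=(1+J_0+\pi_zJ_1)^{-1}$. The means of $S_z$ and $S_z^{-1}$ are $2N\Sigma_z$ and $\Sigma_z^{-1}/N$. Since $\Sigma_z\Sigma_{i0}^{-1}=(1+\pi_zJ)^{-1}$, the tilted mean of $h$ is $2^k$ times the trace of the left side of Eq.~\eqref{eq:pf} at $x=J$. Therefore $\frac d{d\tau}\E\varphi=2^{1-k}N\,\E[\varphi h]$.

Integrate over $\tau$. A finite complex measure on pairs $(S,S_\pi)$ of positive semidefinite matrices is determined by its Laplace transform. So the integrated identity extends to all bounded measurable functions of $(S,S_\pi)$.
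\end{proof}

\subsection{The exact purified oracle.}
In this subsection $V:\C^N\to\C^D$ is a Haar-random isometry, with $D\ge N$. Let $\cP_s$ be the space of homogeneous polynomials of degree $s$ in the entries of $V$, with the Haar inner product, and let $\cP=\bigoplus_s\cP_s$. The state of an algorithm, regarded as a function of $V$, is a vector in its workspace tensored with $\cP$. A query acts as the isometry
\[
Q:\C^N\otimes\cP\to\C^D\otimes\cP,\qquad(Q\psi)(V)=V\psi(V).
\]
The next lemma is a version of the exact compressed oracles of Refs.~\cite{GY,FLMNW}. It rests on the classical comparison of Hardy and Fock norms~\cite{FK}.

\begin{Lem}\label{lem:fock}
One can identify $\cP_s$ unitarily with the $s$-boson space $\mathrm{Sym}^s(\C^D\otimes\C^N)$ so that $Q=CW^{-1/2}$, where $C=\sum_{y,x}\ket y\!\bra x\otimes a_{yx}^\dagger$ and $W=C^\dagger C$. For every operator $B$ on $\C^D$,
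\begin{equation}\label{eq:CBC}
C^\dagger BC=\Tr B+\sum_{j=1}^sB_j^{\mathsf T}\,(0\,j),
\end{equation}
where $(0\,j)$ swaps the input register with the $\C^N$ factor of boson $j$. In particular $W\ge D-\min\{N,s\}$.
\end{Lem}
\begin{proof}
Equation~\eqref{eq:CBC} is normal ordering. The Fock space is the space of polynomials with the Gaussian inner product, and $C$ is multiplication by the matrix variable. Under $\mathbb U(D)\times\mathbb U(N)$ the polynomials are multiplicity free, with components labeled by their $\mathbb U(N)$ diagram. By Schur's lemma, the two inner products differ by a positive operator $\Theta$ that is a function of this diagram. So we may take $Q=\Theta^{1/2}C\Theta^{-1/2}$.

The map $C$ intertwines the $\mathbb U(N)$ actions. Hence $\Theta C=C\Theta'$, where $\Theta'$ is the same function of the diagram of $\C^N\otimes\cP$, and $\Theta'$ commutes with $\Theta$. Thus the isometry $Q$ equals $C$ times a positive operator, and it is the polar part of $C$.
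\end{proof}

The main technical result is the following. Its proof occupies Sec.~\ref{sec:lemmas}.

\begin{Prop}\label{prop:key}
There is an absolute constant $c>0$ with the following property. Fix $\gamma\in(0,1)$ and let $N$ be large. Put $D=4N$, $t=\lceil N^{2-\gamma}\rceil$, $Z=I_{2N}\oplus(-I_{2N})$ and $Y=Q^\dagger ZQ$. There is a degree-preserving operator $\Xi\ge0$ on $\cP_{\le t}$ such that
(i) $Y^2\le I\otimes\Xi$;
(ii) $Q^\dagger(I\otimes\Xi)Q\le I\otimes\Xi$ in degrees below $t$; and
(iii) $\Xi=O(N^{-c\gamma})$ on $\cP_0$.
\end{Prop}

\subsection{Proof of Theorem~\ref{thm:lower}.}
We may assume $\gamma<1$. Take $k=\lceil6/(c\gamma)\rceil$ and $t=\lceil N^{2-\gamma}\rceil=\Theta(d^{2-\gamma})$. Let $\epsilon$ be one third of the gap in Proposition~\ref{prop:gap}. An estimator with accuracy $\epsilon$ distinguishes $\mathcal E_0$ from $\mathcal E_{\tau_0}$ with advantage $\frac13-o(1)$. We show that $t$ queries give advantage $o(1)$.

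\paragraph*{Isometry and channel access.}
It suffices to treat controlled queries to $\mathsf V$. Let $f(X)$ be the acceptance probability averaged over $U_0,U_1$. By Lemma~\ref{lem:score}, it is enough to prove $\E[f(X_\tau)h]=o(1/N)$ uniformly in $\tau$.

Put $\bar S_i=S_{i+}+S_{i-}$ and write $\binom{g_{i+}}{g_{i-}}=V_i\bar S_i^{1/2}$. Condition on all the $\bar S_i$ and $g_{i0}$, and on $U_0,U_1$. The $V_i:\C^N\to\C^{4N}$ are then independent Haar-random isometries. A controlled query to $\mathsf V$ is one application of $V_1\oplus\dots\oplus V_k\oplus I$ between known isometries. Moreover,
\[
h=\Tr\prod_{i=1}^k(V_i^\dagger ZV_i)B_i,\qquad B_i=\bar S_i^{1/2}S_{i0}^{-1}\bar S_{i+1}^{1/2},\qquad\bar S_{k+1}=\bar S_1 .
\]

Purify each $V_i$ by its own copy of $\cP$, and let $\Psi$ be the final state. By Proposition~\ref{prop:key}(ii), no summand of the query increases $\langle\Xi^{\otimes k}\rangle$. Known isometries leave this expectation unchanged. Hence $\bra\Psi\Xi^{\otimes k}\ket\Psi=O(N^{-c\gamma k})$.

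Let $\Psi_{\rm acc}$ be the accepted component of $\Psi$. The conditional mean of the acceptance probability times $h$ is $\bra{\Psi_{\rm acc}}h\ket\Psi$. Both vectors are polynomials in the $V_i$, so multiplication by $h$ may be compressed to $\cP^{\otimes k}$. This compression is
\[
\hat h=\sum_{x=1}^N\bra xY^{(1)}B_1\cdots Y^{(k)}B_k\ket x ,
\]
where $Y^{(i)}$ acts on $\C^N$ and the $i$th copy of $\cP$. By (i), $\|Y^{(i)}\phi\|\le\|(\Xi^{(i)})^{1/2}\phi\|$ for all $\phi$, and $\Xi^{(i)}$ commutes with all the other factors. Applying this for $i=1,\dots,k$ gives
\[
\|\hat h\Psi\|\le N\bra\Psi\Xi^{\otimes k}\ket\Psi^{1/2}\prod_i\|B_i\|=O(N^{-2})\prod_i\|\bar S_i\|\,\|S_{i0}^{-1}\| .
\]
The standard tail bounds for extreme singular values of rectangular Gaussian matrices (see, e.g., Ref.~\cite{CD}) give $\E\|\bar S_i\|=O(N)$ and $\E\|S_{i0}^{-1}\|=O(1/N)$. By independence, $\E[fh]=O(N^{-2})$, as required.

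\paragraph*{Forward-only and inverse-only access.}
Goldin~\cite{Goldin} proved that forward queries to a random unitary completion with a large environment can be simulated by isometry queries. We give a short direct argument that also covers inverse queries.

Apply Lemma~\ref{lem:fock} with $N=D$. After at most $t$ controlled queries to a Haar-random unitary of dimension $D>t$, the next answer lies in a fixed subspace of dimension at most two with probability at most $(t+2)/(D-t)$.

Let the environment have dimension $m=d^6$. Let $\tilde U$ act as a unitary completion of $\mathsf V$ on the environment labels $0,1$, and as the identity on all other labels.

In model (ii), supply $U=\tilde U\,(I\otimes(1\oplus U'))$, where $U'$ is Haar random on the nonzero labels. Project out label $1$ before each application of $\tilde U$. By a hybrid argument this changes the final purified state by $O(t^{3/2}/\sqrt m)=o(1)$ in norm. On the remaining labels $\tilde U=\mathsf V\oplus I$, so the bound for controlled isometry queries applies.

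In model (iii), supply $U=(I\otimes U')\tilde U$, where $U'$ is Haar random on all labels. Project out the labels $0,1$ before each application of $\tilde U^\dagger$. The error is again $o(1)$, and what remains does not depend on the channel.\qed

\subsection{Supporting lemmas and proof of Proposition~\ref{prop:key}.}\label{sec:lemmas}
The operator $\Xi$ is built from a count of the directions in which $|Y|$ is large. The natural count also grows when an algorithm merely repeats a query in a direction that is already counted. We therefore add a saturating count, whose growth is a small fraction of that of the natural one, and iterate over nested thresholds.

\subsubsection{Parameters and commutators.}
Set
\[
\delta=\frac{2t}{D^2}\le N^{-\gamma},\quad\omega=N^{-c\gamma},\quad J=\lceil\omega^{-2}\rceil,\quad\eta=\frac\omega{2J},\quad L=\Big\lceil\frac2{c\gamma}\Big\rceil .
\]
For functions $F,G$, write $F\prec G$ if $G=1$ on $\mathrm{supp}\,F\cap[-2,2]$. Put $F^{(0)}=1$, and choose smooth even \emph{cutoffs} $F^{(1)}\succ F^{(2)}\succ\dots\succ F^{((L+1)(J+1))}$ with values in $[0,1]$. Each is supported in $\sqrt\omega\le|x|\le3$, equals $1$ on $2\sqrt\omega\le|x|\le2$, and has $j$th derivative $O((LJ/\sqrt\omega)^j)$. We write $F$ also for the operator $F(Y)$.

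The letter $\kappa$ denotes any quantity bounded by $C_\gamma\omega^{-C_0}$, where $C_0$ is absolute. Examples are $1/\eta$ and $\int|\hat F(\theta)|(1+|\theta|)^4d\theta$, where $F(x)=\int\hat F(\theta)e^{i\theta x}d\theta$. The value of $\kappa$ may change from line to line. Only a bounded number of products are taken, so one $C_0$, independent of $c$, serves throughout. We choose $c=1/(4C_0+8)$. Then $\kappa\delta^{1/4}\le\omega$ for large $N$.

Define
\[
P=QQ^\dagger,\qquad\rho=DW^{-1},\qquad w=1-\rho,\qquad H=(1-P)ZQ=ZQ-QY .
\]
Then $0\le\rho\le\frac43$, $\|w\|\le1$ and $H^\dagger H=Q^\dagger ZH=1-Y^2$.

We use two registers $0$ and $1$, each $\C^N$ or $\C^D$, which share one copy of $\cP$. A subscript indicates the register, and $\sigma$ swaps the two registers.

\begin{Lem}\label{lem:comm}
We have $Q_0Q_1=Q_1Q_0$ and $[\rho_1,P_0]=0$, and
\begin{align}
\Gamma:=[Q_0^\dagger,Q_1]&=\tfrac1D\,\sigma(1-P_0)\rho_1,\qquad Q_1^\dagger\Gamma=0,\label{eq:Gamma}\\
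[Y_0,Q_1]&=\tfrac1D\,\sigma\rho_1H_0,\qquad Q_1^\dagger[Y_0,Q_1]=0,\label{eq:YQ}\\
[w_0,Q_1]&=Q_1\big(\tfrac1D\rho_0\sigma\rho_0+O(D^{-2})\big).\label{eq:wQ}
\end{align}
Also $[\rho_0,\rho_1]=O(1/D)$, and $\Tr_0P_0\le\delta D$ on $\cP_{\le t}$.
\end{Lem}
\begin{proof}
Multiplication operators commute, so $Q_0Q_1=Q_1Q_0$. The canonical commutation relations give $C_0^\dagger C_1=C_1C_0^\dagger+\sigma$, and hence $W_0C_1=C_1(W_0+\sigma)$. The operator $W_1(W_0+\sigma)=C_1^\dagger W_0C_1$ is Hermitian, so $W_1$ commutes with $W_0+\sigma$. Therefore $W_0Q_1=Q_1(W_0+\sigma)$. This shows that $\rho_0$ commutes with $P_1$, and likewise $\rho_1$ with $P_0$. The resolvent identity now gives Eq.~\eqref{eq:wQ} and the bound on $[\rho_0,\rho_1]$.

Next, $Q_1^\dagger\Gamma=Q_0^\dagger Q_1^\dagger Q_1-Q_0^\dagger=0$. Consequently
\[
\Gamma=(1-P_1)Q_0^\dagger Q_1=(1-P_1)W_0^{-1/2}(C_1C_0^\dagger+\sigma)W_1^{-1/2}=(1-P_1)\sigma W_1^{-1}.
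\]
Equation~\eqref{eq:YQ} follows from $[Y_0,Q_1]=\Gamma Z_0Q_0$. Finally, $P\le CC^\dagger/(D-N)$, and the partial trace of $CC^\dagger$ is the boson number.
\end{proof}

Call an operator \emph{tame} if it is a bounded sum of bounded-length products of $Q,Q^\dagger,Z,\rho$, cutoffs, and resolvents $(1+i\theta FwF)^{-1}$ with $|\theta|\le1/\eta$. Lemma~\ref{lem:comm}, the Leibniz rule, the resolvent identity and Duhamel's formula give
\begin{equation}\label{eq:tame}
[x_0,x_1']=O(\kappa/D)\qquad\text{for tame }x,x'.
\end{equation}
The same holds with $e^{i\theta Y}$ in place of a tame operator, at the cost of a factor $|\theta|$.

For a unit vector $\psi\in\C^N_1\otimes\cP_{\le t}$, and an operator $x$ whose input on register $0$ is $\C^D$, define the seminorm $\|x\|_\psi^2=\bra\psi\Tr_0x^\dagger x\ket\psi$. It satisfies
\[
|\bra{\psi'}\Tr_0x'^\dagger x\ket\psi|\le\|x'\|_{\psi'}\|x\|_\psi,\qquad\|x\|_\psi\le\sqrt D\|x\|,\qquad\|xZ_0\|_\psi=\|x\|_\psi,\qquad\|Q_0^\dagger\|_\psi^2\le\delta D .
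\]
Define the positive map $\cT(x)=\Tr_0[Q_0x_0Q_0^\dagger]$. We use the same notation when $x$ also acts on register $1$.

\begin{Lem}[Trace rule]\label{lem:trace}
For tame $x,x'$ on $\C^N\otimes\cP_{\le t}$,
\[
\cT(x_0\sigma x_0')=x'wx+O(\kappa\sqrt\delta),\qquad\Tr_0[Z_0Q_0x_0\sigma x_0'Q_0^\dagger]=x'Yx+O(\kappa\sqrt\delta).
\]
\end{Lem}
\begin{proof}
By Eq.~\eqref{eq:Gamma}, $Q_0\sigma Q_0^\dagger=Q_1^\dagger\sigma Q_1-\frac1D(1-P_0)\rho_1$. For $B\in\{I,Z\}$ this gives
\[
\Tr_0[B_0Q_0\sigma Q_0^\dagger]=Q^\dagger BQ-\tfrac{\Tr B}D\rho+O(\delta),
\]
which is the case $x=x'=1$. In general $x_0\sigma x_0'=x_1'\sigma x_1+O(\kappa/D)$, and this error contributes $O(\kappa\delta)$. Moving $x_1$ past $Q_0^\dagger$ produces a commutator of seminorm $\kappa/\sqrt D$, paired with a factor of seminorm $\kappa\sqrt{\delta D}$. The same applies to moving $x_1'$ past $Q_0$.
\end{proof}

\subsubsection{The effect of one query.}
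Fix cutoffs $F\prec F'\prec G$, where $G=1$ is allowed, and a unit vector $\psi$ of degree below $t$. Put
\[
\alpha^2=1+\bra\psi\cT(G^2)\ket\psi+\delta D\,\|G\rho\psi\|^2 .
\]
Call $x$ \emph{small} if $\|x\|_\psi\le\kappa\alpha$. Every operator of norm $O(\kappa/D)$ is small, and so are $G_0Q_0^\dagger$ and $Q_0^\dagger G_1\rho_1$. Smallness survives left multiplication by $O(\kappa)$ and right multiplication by $Z_0$.

Let $\sL$ denote any operator of the form $O(\kappa)G_0+O(\kappa)G_1+O(\kappa/D)$. By Eq.~\eqref{eq:tame} and $H^\dagger=Q^\dagger Z-YQ^\dagger$,
\begin{equation}\label{eq:small}
F_0Q_0^\dagger,\quad\sL\rho_1Q_0^\dagger,\quad\sL Q_0^\dagger\rho_1,\quad\sL H_0^\dagger\rho_1\quad\text{are small.}
\end{equation}

\begin{Lem}[Localized commutators]\label{lem:loc}
Let $\Delta=[F_0,Q_1]$, and let $x$ be tame. The following operators are small:
\[
\text{(a) }D\,\Delta Q_0^\dagger,\qquad\text{(b) }D^2Q_1^\dagger\Delta Q_0^\dagger,\qquad\text{(c) }D^2\Delta^\dagger\Gamma,\qquad\text{(d) }D\,[F_1'\rho_1,\,x_0F_0Q_0^\dagger].
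\]
Moreover, $Q_1^\dagger\Delta=O(\kappa/D^2)$.
\end{Lem}
\begin{proof}
Define
\[
\partial F=\int\hat F(\theta)\,i\theta\int_0^1e^{ip\theta Y_1}e^{i(1-p)\theta Y_0}\,dp\,d\theta .
\]
This is the divided difference $F[y,y']$ evaluated at $(Y_1,Y_0)$, with the functions of $Y_1$ on the left. It vanishes when $y$ and $y'$ are both outside $\mathrm{supp}\,F$. Hence $(1-G_1)\,\partial F\,(1-G_0)=0$, and Eq.~\eqref{eq:tame} gives $\partial F=\sL$. The operators $(\partial F)^\dagger$ and $\sigma\,\partial F\,\sigma$ equal $\partial F$ up to $O(\kappa/D)$. The same statements hold for $F'$.

Duhamel's formula, with Eqs.~\eqref{eq:YQ} and~\eqref{eq:tame}, gives
\begin{equation}\label{eq:Delta}
\Delta=\tfrac1D\,\sigma H_0\,\partial F\,\rho_1+O(\kappa/D^2).
\end{equation}
This proves (a). It also gives $D^2\Delta^\dagger\Gamma=\rho_1\,\partial F\,H_0^\dagger\rho_1+O(\kappa/D)$, which proves (c).

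For (b), use $Q_1^\dagger[Y_0,Q_1]=0$ and apply Duhamel's formula twice:
\[
Q_1^\dagger[e^{i\theta Y_0},Q_1]=\frac{(i\theta)^2}{D^2}\int_{\substack{p_1+p_2+p_3=1\\p_j\ge0}}e^{ip_1\theta Y_0}H_0^\dagger\rho_1e^{ip_2\theta Y_1}\rho_1H_0\,e^{ip_3\theta Y_0}.
\]
Commute factors on different registers and use $H^\dagger H=1-Y^2$. We obtain
\[
D^2Q_1^\dagger\Delta=\rho_1(1-Y_0^2)\,\partial^2F\,\rho_1+O(\kappa/D),
\]
where $\partial^2F$ is the second divided difference $F[y',y,y']$ evaluated at $(Y_1,Y_0)$. As before, $\partial^2F=\sL$. This proves (b) and the last claim.

For (d), expand the commutator as
\[
[F_1'\rho_1,x_0]F_0Q_0^\dagger+x_0F_1'[\rho_1,F_0Q_0^\dagger]+x_0F_0[F_1',Q_0^\dagger]\rho_1+x_0[F_1',F_0]Q_0^\dagger\rho_1 .
\]
The first term is $O(\kappa/D)F_0Q_0^\dagger$. So is the second, because $F_0Q_0^\dagger=Q_0^\dagger F(P_0Z_0P_0)$ and $\rho_1$ commutes with $P_0Z_0P_0$. For the third, exchange the registers in Eq.~\eqref{eq:Delta} for $F'$ and take adjoints. This gives $D[F_1',Q_0^\dagger]=\sL H_0^\dagger+O(\kappa/D)$.

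For the fourth term, $Y_1=Q_1^\dagger Z_1Q_1$ and Eq.~\eqref{eq:Delta} give
\[
[Y_1,F_0]=\Delta^\dagger Z_1Q_1-Q_1^\dagger Z_1\Delta=\tfrac1D\big(\rho_1T\sigma-\sigma T\rho_1\big)+O(\kappa/D^2),\qquad T=(1-Y_0^2)\,\partial F .
\]
Insert this into
\[
[F_1',F_0]=\int\hat F'(\theta)\,i\theta\int_0^1e^{ip\theta Y_1}[Y_1,F_0]e^{i(1-p)\theta Y_1}\,dp\,d\theta ,
\]
where $\hat F'$ is the Fourier transform of the cutoff $F'$. In the first part, $\partial F$ moves to the right end up to $O(\kappa/D)$. In the second part, $e^{ip\theta Y_1}\sigma=\sigma e^{ip\theta Y_0}$ and this exponential moves through $T\rho_1$, so the integral leaves $\partial F'$ at the right end. Thus $D[F_1',F_0]=\sL$. Equation~\eqref{eq:small} completes the proof.
\end{proof}

For an operator $\Phi$ on $\cP$, write $\nabla\Phi=Q^\dagger\Phi Q-\Phi$.

\begin{Lem}[One query]\label{lem:step}
Let $A=FwF$, $R=(1+i\theta A)^{-1}$ with $|\theta|\le1/\eta$, and $M=FRF$. Then
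\[
\Big|\bra\psi\nabla\cT(M)-\tfrac1D\rho FR^2F\rho\ket\psi\Big|\le\kappa\sqrt\delta\,\bra\psi\frac{1+\cT(G^2)}t+\frac{\rho G^2\rho}D\ket\psi .
\]
\end{Lem}
\begin{proof}
Write $\simeq$ for equality of expectations in $\psi$ up to $\kappa\alpha^2/(\sqrt\delta D^2)$. Since $\delta D^2=2t$, this is the permitted error. From $Q_0^\dagger Q_1=Q_1Q_0^\dagger+\Gamma$,
\[
Q_1^\dagger\cT(M)Q_1=\Tr_0[\Gamma^\dagger M_0\Gamma]+\Tr_0[\Gamma^\dagger M_0Q_1Q_0^\dagger]+\Tr_0[Q_0Q_1^\dagger M_0\Gamma]+\cT(Q_1^\dagger M_0Q_1).
\]

\emph{First term.} It equals $D^{-2}\rho_1\Tr_0[(1-P_0)F_1R_1F_1(1-P_0)]\rho_1$. Moving both factors $F_1$ outward costs $O(\kappa/D^2)$. Also $\Tr_0[(1-P_0)R_1(1-P_0)]=DR+O(\delta D)$. So the first term is $\simeq\frac1D\rho M\rho$.

\emph{Cross terms.} Since $\Gamma^\dagger Q_1=0$, we may replace $M_0Q_1$ by
\[
[M_0,Q_1]=F_0[R_0F_0,Q_1]+\Delta R_0F_0 .
\]
For the first summand, $F_0\Gamma=\frac1D\sigma F_1(1-P_0)\rho_1$ has seminorm at most $\kappa\alpha/(\sqrt\delta D)$, and $D[R_0F_0,Q_1]Q_0^\dagger$ is small by Lemma~\ref{lem:loc}(a). For the second summand, $D^2\Delta^\dagger\Gamma$ and $R_0F_0Q_0^\dagger$ are small. By Cauchy--Schwarz the first cross term is $\simeq0$. The other cross term is its adjoint with $\theta$ replaced by $-\theta$.

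\emph{Last term.} Substitute $F_0Q_1=Q_1F_0+\Delta$ on both sides of $R_0$. We have $Q_1^\dagger R_0\Delta=R_0Q_1^\dagger\Delta+O(\kappa/D)\Delta$, and likewise for $R^\dagger$. By Lemma~\ref{lem:loc}(a) and (b), all terms containing $\Delta$ are $\simeq0$. There remains $\cT(F_0Q_1^\dagger R_0Q_1F_0)$.

Now $[R_0,Q_1]=-i\theta R_0[A_0,Q_1]R_0$. Expand $[A_0,Q_1]$ by the Leibniz rule, and move $Q_1^\dagger$ next to the commutator in each term, at cost $O(\kappa/D^2)$. Using $Q_1^\dagger\Delta=O(\kappa/D^2)$ and Eq.~\eqref{eq:wQ},
\[
Q_1^\dagger R_0Q_1=R_0-\tfrac{i\theta}DR_0F_0\rho_0\sigma\rho_0F_0R_0+O(\kappa/D^2).
\]
As $F_0Q_0^\dagger$ is small, the last term is $\simeq\cT(M)-\frac{i\theta}D\cT(M_0\rho_0\sigma\rho_0M_0)$.

Since $M=MF'$, we have $M_0\rho_0\sigma=M_0\sigma F_1'\rho_1$. Move $F_1'\rho_1$ to the right through $\rho_0M_0Q_0^\dagger$. Then write $\sigma\rho_0M_0=\rho_1F_1'\sigma M_0$, and move $\rho_1F_1'$ to the left through $Q_0M_0$. By Lemma~\ref{lem:loc}(d), each move creates an error that pairs a small operator with $1/D$ times a small operator. Hence
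\[
\tfrac{\theta}D\cT(M_0\rho_0\sigma\rho_0M_0)\simeq\tfrac{\theta}D\,\rho F'\,\cT(M_0\sigma M_0)\,F'\rho\simeq\tfrac{\theta}D\,\rho MwM\rho .
\]
The second step is Lemma~\ref{lem:trace}, with error $\kappa\sqrt\delta\|G\rho\psi\|^2/D$. Finally, $M-i\theta MwM=F(R-i\theta RAR)F=FR^2F$.
\end{proof}

\subsubsection{Saturation.}
\begin{Lem}\label{lem:sat}
Let $I$ be a set of $J$ consecutive positive cutoff indices, and let $A^{(j)}=F^{(j)}wF^{(j)}$. In degrees $s<t$,
\[
\frac1J\sum_{j\in I}F^{(j)}\frac\eta{(A^{(j)})^2+\eta^2}F^{(j)}\le9\omega .
\]
\end{Lem}
\begin{proof}
The left side is a $\kappa$-Lipschitz function of the pair $(Y,w)$ in operator norm, and it is even in $w$. We first bound it for ideal pairs. We then show that $(Y,w)$ embeds in a pair that is close to a direct sum of ideal ones.

\emph{Step 1. Ideal pairs.} Suppose that $\pm Y\le w\le2$. Then $Y=w^{1/2}Kw^{1/2}$ with $\|K\|\le1$, so $Y^2\le2w$. Compress to the spectral subspace $|Y|\ge\sqrt\omega$, which supports every cutoff. There the compression $v$ of $w$ satisfies $v\ge c_0:=\omega/2$.

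Let $B_j=v^{1/2}(F^{(j)})^2v^{1/2}$, with support projector $\Pi_j$. Since $A^{(j)}\ge0$,
\[
v^{1/2}F^{(j)}\frac\eta{(A^{(j)})^2+\eta^2}F^{(j)}v^{1/2}\le\frac{2\eta B_j}{(B_j+\eta)^2}\le2\Big(\Pi_j-\frac{B_j}{B_j+\eta}\Big).
\]
If $\chi$ is the support projector of $F^{(j+1)}$, then $B_j\ge v^{1/2}\chi v^{1/2}\ge c_0\Pi_{j+1}$. Operator monotonicity gives $B_j/(B_j+\eta)\ge\Pi_{j+1}-\eta/c_0$. (For the last $j\in I$, take $\Pi_{j+1}=0$.) The sum over $j$ telescopes to at most $2(1+J\eta/c_0)=4$. So for ideal pairs the left side of the lemma is at most $4/(c_0J)\le8\omega$.

\emph{Step 2. A graded representation.} Let $E^\pm$ be the sum in Eq.~\eqref{eq:CBC} for $B=(1\pm Z)/2$. Then
\[
W=D+E^++E^-,\qquad Y=W^{-1/2}(E^+-E^-)W^{-1/2}.
\]
Under $E^\pm$, the space $\C^N\otimes\cP_s$ is a sum of blocks $[\mathcal S^\lambda\otimes(\C^D)^{\otimes s}]^{S_s}$. Here $\mathcal S^\lambda$ runs over the irreducible representations of $S_{s+1}$ in $(\C^N)^{\otimes(s+1)}$, and the action on a block depends only on $\lambda$.

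Put $q=\lceil\sqrt t\rceil$, and replace $\C^N$ by the graded space $\C^{q|q}$, in which exchanging two odd vectors gives a sign. The Fock space becomes the space of polynomials in a $D\times q$ matrix $\beta$ of commuting variables and a $D\times q$ matrix of anticommuting variables. Equation~\eqref{eq:CBC} holds with graded transpositions. By the hook theorem~\cite{BR}, $\mathcal S^\lambda$ occurs in $(\C^{q|q})^{\otimes(s+1)}$ whenever $\lambda_{q+1}\le q$. Since $(q+1)^2>s+1$, every block occurs.

Keep only those $\mathbb U(2N)\times\mathbb U(2N)$-isotypic components whose two diagrams both have at most $N$ rows. This subspace contains all the original blocks. It is invariant under $E^\pm$ and under the parity of the input register. On it $E^\pm\ge-N$, so $W\ge D/2$. It suffices to prove the lemma on this subspace.

\emph{Step 3. The two parities almost decouple.} Let the input register be even in $\phi$ and odd in $\phi'$, and let $\|B\|\le1$. View both vectors as functions of the Gaussian matrix $\beta$. Then $C\phi=\beta\phi(\beta)$, while $C\phi'=C_{\rm odd}\phi'(\beta)$, where $C_{\rm odd}$ acts only on the input register and the anticommuting variables.

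Let $\Pi_\beta$ project onto the column span of $B^\dagger\beta$, which has dimension at most $q$. Apply Eq.~\eqref{eq:CBC} to the anticommuting variables alone. There a graded transposition is minus a swap of two copies of $\C^q$, so $C_{\rm odd}^\dagger\Pi_\beta C_{\rm odd}\le2q$. Inserting $\Pi_\beta$ pointwise in $\beta$ gives
\[
|\bra{C\phi}B\ket{C\phi'}|\le\sqrt{2q}\,\|C\phi\|\,\|\phi'\|\le\delta'\|C\phi\|\,\|C\phi'\|,\qquad\delta'=\sqrt{4q/D}=O(\delta^{1/4}).
\]
Let a bar denote the part of an operator that is block diagonal in this parity. For $B\in\{I,Z\}$, we have shown that $\pm(C^\dagger BC-\overline{C^\dagger BC})\le\delta'\bar W$. In particular, $\bar W^{1/2}W^{-1/2}$ is within $O(\delta')$ of a unitary. Up to conjugation by this unitary, $(Y,w)$ is within $O(\delta')$ of the pair
\[
\tilde Y=\bar W^{-1/2}(\bar E^+-\bar E^-)\bar W^{-1/2},\qquad\tilde w=\bar W^{-1/2}(\bar E^++\bar E^-)\bar W^{-1/2}.
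\]

On the even block, $\bar E^\pm$ are sums of swaps of copies of $\C^q$, so $\bar E^\pm\ge-q$. On the odd block they are minus such sums, so $\bar E^\pm\le q$. Since $\bar W\ge D/2$, the pair $(\tilde Y,\tilde w+4q/D)$ is ideal on the even block, and $(\tilde Y,-\tilde w+4q/D)$ is ideal on the odd block. Step~1 and the Lipschitz bound give $8\omega+\kappa\delta^{1/4}\le9\omega$.
\end{proof}

\subsubsection{Construction of the potential.}
\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $G^{(\ell)}=F^{(\ell(J+1))}$ for $0\le\ell\le L+1$. For $\ell\le L$, let $I_\ell=\{j:\ell(J+1)+2\le j\le(\ell+1)(J+1)\}$. Put
\[
\zeta(x)=\frac{\arctan(x/\eta)}x=\mathrm{Re}\int_0^{1/\eta}\frac{d\theta}{1+i\theta x},
\]
and define
\[
\Lambda_\ell=\cT\big((G^{(\ell)})^2\big),\qquad b_\ell=\tfrac1D\rho(G^{(\ell)})^2\rho,\qquad\Phi_\ell=\frac1J\sum_{j\in I_\ell}\cT\big(F^{(j)}\zeta(A^{(j)})F^{(j)}\big).
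\]
Here $\Lambda_\ell$ is the natural count and $\Phi_\ell$ is the saturating one. Since $\zeta\ge1$ on $[-1,1]$, we have $\Phi_\ell\ge\Lambda_{\ell+1}$.

Apply Lemma~\ref{lem:step} with $G=G^{(\ell)}$ and $F=F^{(j)}$, $j\in I_\ell$. Integrate over $\theta$, using
\[
\mathrm{Re}\int_0^{1/\eta}\frac{d\theta}{(1+i\theta x)^2}=\frac\eta{x^2+\eta^2}.
\]
The operator in Lemma~\ref{lem:sat} is unchanged by multiplication with $G^{(\ell)}$ on both sides, so it is at most $9\omega(G^{(\ell)})^2$. This gives the first inequality below. The second is Lemma~\ref{lem:step} with $\theta=0$ and $F=G^{(\ell+1)}$:
\[
\nabla\Phi_\ell\le10\omega\,b_\ell+\frac\omega t(1+\Lambda_\ell),\qquad\nabla\Lambda_{\ell+1}\ge b_{\ell+1}-\omega\,b_\ell-\frac\omega t(1+\Lambda_\ell).
\]

With $\vartheta=21\omega$, set
\[
\Xi'=\sum_{\ell=0}^L\vartheta^{L-\ell}\Phi_\ell-\frac12\sum_{\ell=1}^L\vartheta^{L-\ell+1}\Lambda_\ell\ \ge\ \frac12\sum_{\ell=1}^{L+1}\vartheta^{L-\ell+1}\Lambda_\ell .
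\]
In the resulting bound on $\nabla\Xi'$, the coefficient of $b_\ell$ for $\ell\ge1$ is at most $\vartheta^{L-\ell}(10\omega+\frac\omega2-\frac\vartheta2)=0$. The terms containing $\Lambda_\ell$ with $\ell\ge1$ sum to at most $\frac{3\omega}{2t}\sum_{\ell=1}^L\vartheta^{L-\ell}\Lambda_\ell\le\Xi'/t$. For $\ell=0$ we have $tb_0\le D$ and $\Lambda_0\le D$, while $\vartheta^LD\le1$ for large $N$. The remaining terms therefore sum to at most $15\omega/t$. Thus
\[
\nabla\Xi'\le(\Xi'+15\omega)/t .
\]

Define $\Xi=2(1+1/t)^{t-s}(\Xi'+15\omega)$ on $\cP_s$. The last inequality is property (ii). Since $Q^\dagger$ annihilates constants, $\Xi'$ vanishes on $\cP_0$, which gives (iii).

For (i), let $G=G^{(L+1)}$, so that $Y^2\le4\omega+GY^2G$. By Lemma~\ref{lem:trace} with $x=YG$ and $x'=G$,
\[
GY^2G=\Tr_0[Z_0Q_0G_0Y_0\,\sigma\,G_0Q_0^\dagger]+O(\kappa\sqrt\delta).
\]
The expectation of the trace in $\psi$ has modulus at most $\|G_0Q_0^\dagger Z_0\|_\psi\|G_0Q_0^\dagger\|_\psi=\bra\psi\Lambda_{L+1}\ket\psi$. Hence $Y^2\le5\omega+\Lambda_{L+1}\le\Xi$.
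\end{proof}

\section{Access model separation.}\label{sec:sep}
\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~S1 of Ref.~\cite{AYITM}, the OAGF of a rank-two channel can be estimated with $\mathrm{poly}(1/\epsilon)$ queries in model (i), with failure probability $\frac16$, for every dilation. Together with Theorem~\ref{thm:lower}, this gives the first claim. For $\epsilon=1/n$, Theorem~\ref{thm:lower} applies to every fixed $\gamma$ once $n$ is large, and Theorem~\ref{thm:upper}(a) gives the matching bound $O(n^2d^2)$.
\end{proof}

The no-simulation argument of Ref.~\cite{AYITM} improves in the same way. Fix $\gamma>0$ and consider the constant-query estimator above at accuracy $\epsilon(\gamma)$. Suppose a simulator reproduces its output to trace distance $\frac16$, either for some compatible dilation or on average over dilations. Then the simulator solves Task~\ref{task}. It must therefore make $\Omega(d^{2-\gamma})$ queries in each of the models (ii)--(v).

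\end{document}
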